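# Polynomial acceleration by switching between the optimum 1-gradient and 2-gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Summary.** For fixed $s$, the optimum $s$-gradient algorithm needs in the worst case a number of iterations proportional to the condition number $\varrho$. We prove that switching between $s=1$ and $s=2$ lowers the exponent. In exact arithmetic, for every positive-definite quadratic function in $\mathbb R^d$ and every starting point, some switching sequence reaches the relative precision $\epsilon$ in $O(\varrho^{1-\gamma}\log(1/\epsilon)+\varrho^{1/50}\log(1/\omega))$ iterations. Here $\gamma>0$ is a very small absolute constant, and $\omega$ is the weight of the initial gradient on the largest eigenvalue present in it. The bound depends neither on $d$ nor on the location of the interior eigenvalues. It is an existence result, and the sequence depends on the problem.

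## 1.1 Introduction

The optimum $s$-gradient algorithm is the conjugate gradient method restarted every $s$ steps. Its renormalized gradients have been studied since Akaike (1959) and Forsythe (1968). Colbrook *et al.* (2026) have shown that, unless the algorithm terminates, they approach a two-point cycle when $s\le3$, and that they need not do so when $s\ge4$. For every fixed $s$, the worst-case number of iterations grows linearly with the condition number $\varrho$.

Pronzato *et al.* (2009) observed in simulations that alternating between $s=1$ and $s=2$ is much faster than using either value alone, and they proved superlinear convergence in $\mathbb R^3$. For general $d$ they showed that no switching rule improves on the worst case of the optimum 2-gradient algorithm at every iteration. They left the analysis of several consecutive iterations open. Baker *et al.* (2009) reported a similar experimental benefit from varying the restart length of GMRES.

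Acceleration without momentum is known to be possible when the step-lengths can be prescribed. One may use Chebyshev nodes (Young, 1953), the arcsine law (Pronzato and Zhigljavsky, 2011) or the silver schedule (Altschuler and Parrilo, 2025); see also Gonzaga and Schneider (2016) for the insertion of short steps in steepest descent. A switching algorithm has no such freedom. Each iteration is an exact minimization, and the only control is a binary choice.

We show that this choice suffices to replace $\varrho$ by $\varrho^{1-\gamma}$, for some absolute $\gamma>0$, on every problem in $\mathbb R^d$. There is an additive term, logarithmic in the initial weight of the largest eigenvalue. For large $\varrho$, a suitable sequence of ones and twos therefore has a better asymptotic rate than the worst case of any given fixed $s$. The result falls short of the order $\sqrt\varrho$ of conjugate gradients, and the sequence is constructed from the spectral measure of the initial gradient rather than by a practical rule.

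Sect. 1.2 contains the main theorem and its reduction to a finite horizon. Runs of steepest descent are estimated in Sect. 1.3. Sect. 1.4 shows how 2-gradient iterations make the cycle of steepest descent strictly stable. Sect. 1.5 treats measures concentrated near the ends of the spectrum, and the proof is completed in Sect. 1.6.

## 1.2 Switching algorithms as transformations of a probability measure

### 1.2.1 Updating rules

Let $A$ be a $d\times d$ symmetric positive-definite matrix, $f(x)=\frac12(Ax,x)$ and $g=Ax$. An *$s$-step* moves $x$ to the minimizer of $f$ on $x+\operatorname{span}\{g,\dots,A^{s-1}g\}$ and costs $s$ gradient evaluations. A *word* is a finite sequence of 1-steps and 2-steps.

Following Akaike (1959) and Pronzato *et al.* (2009), we take as state the spectral measure $\nu$ of $g/\|g\|$. Let $m$ and $M$ be the extreme support points of the initial measure $\nu_0$, and put
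$$\varrho=M/m,\qquad \omega=\nu_0(\{M\}).$$
We scale $A$ so that $M=1$.

Let $Q$ be the monic orthogonal polynomial of degree $s$ for $\nu$. Unless it reaches the minimizer, an $s$-step replaces $g$ by $Q(A)g/Q(0)$ and $\nu$ by
$$\mathcal T_s\nu=Q^2\nu/q,\qquad q=\int Q^2\,\mathrm d\nu .$$
The roots of $Q$ lie in $(1/\varrho,1)$ and are called the roots of the step. Each root $r$ is the mean of the measure $[Q/(\lambda-r)]^2\nu$, whose mass is at most one. Therefore
$$q\le r(1-r),\qquad f(x_{k+1})/f(x_k)\le \varrho\, q/Q(0)^2\le\varrho^5q. \tag{1.1}$$

For a 1-step, the root is the mean of $\nu$ and $q$ is its variance, which we denote by $t$. Let $a_1,a_2$ be the means of $\nu$ and $\mathcal T_1\nu$. The three-term recurrence gives, with $Q$ and $q$ referring to the 2-step,
$$Q=(\lambda-a_1)(\lambda-a_2)-t,\qquad t(\mathcal T_1\nu)=t+q/t. \tag{1.2}$$
For two consecutive 2-steps we have $\int QQ'\,\mathrm d\nu=q$, so that
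$$\int(QQ'-q)^2\,\mathrm d\nu=q(q'-q). \tag{1.3}$$
These identities contain the known monotonicity of $t$ under 1-steps and of $q$ under 2-steps.

Let $\Pi$ be the product of the polynomials of a word applied to $\nu$. For real $z\notin[1/\varrho,1]$ define
$$F(z)=\int\frac{\Pi(\lambda)^2}{\Pi(z)^2}\frac{\nu(\mathrm d\lambda)}{|\lambda-z|}\Big/\int\frac{\nu(\mathrm d\lambda)}{|\lambda-z|}.$$
This ratio is multiplicative under concatenation of words, and $F(0)$ is the factor by which $f$ is reduced. Moreover $F(z)\le1$, since by orthogonality $Q/Q(z)$ minimizes the numerator among polynomials of degree at most $s$ that equal one at $z$.

### 1.2.2 Rate of convergence

**Theorem 1.** *There are absolute constants $\gamma>0$ and $C$ with the following property. For every $d$, $A$ and $x_0\ne0$ there is a sequence of 1-steps and 2-steps such that, for all $\epsilon\in(0,1/2]$, we have $f(x_n)\le\epsilon f(x_0)$ whenever*
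$$n\ge C\left[\varrho^{1-\gamma}\log(1/\epsilon)+\varrho^{1/50}\log(1/\omega)\right].$$

The worst-case rate of the optimum $s$-gradient algorithm per gradient evaluation is $N_s^*=T_s^{-2/s}[(\varrho+1)/(\varrho-1)]$, where $T_s$ is the Chebyshev polynomial (Pronzato *et al.*, 2009, Theorem 4). Since $N_s^*\ge\exp[-4s/(\varrho-1)]$, we obtain the following comparison.

**Corollary 1.** *For an absolute constant $C'$, the sequence of Theorem 1 has an asymptotic rate per gradient evaluation of at most $\exp(-\varrho^{\gamma-1}/C')$. When $\varrho\ge2$, this is smaller than $N_s^*$ for all $s<\varrho^\gamma/(8C')$.*

*Remark 1.* If $g_0/\|g_0\|$ is uniform on the unit sphere, $\log(1/\omega)$ is typically of order $\log d$. Applying Theorem 1 to $A^{1/2}x_0$ gives the same bound for $\|g_n\|^2/\|g_0\|^2$ when one switches between GMRES(1) and GMRES(2) for the matrix $A$. □

### 1.2.3 Reduction to a finite horizon

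For bounded $\varrho$, steepest descent satisfies Theorem 1, so we assume that $\varrho$ is large. Put $\eta=10^{-3}$ and
$$T=\varrho^{1/100},\quad N=\lfloor T^{\eta/100}\rfloor,\quad K=N^{1/100},\quad \tau=K^{-1/C_1},$$
$$H=T/\tau,\quad b=T^{-1+2\eta},\quad\zeta=\varrho^{-7},$$
where $C_1$ is a sufficiently large absolute constant.

**Theorem 2.** *For $\varrho$ large enough and any finitely supported probability measure on $[1/\varrho,1]$, some word of length at most $T\log^2T$ reaches the minimizer or satisfies one of*
$$\text{(i) } F(0)\le e^{-H/\varrho},\qquad\text{(ii) }\sum_{\text{roots}}1/r\ge H,\qquad\text{(iii) }F(1+\zeta)\le1/2 .$$

*Proof of Theorem 1.* Apply words given by Theorem 2 one after another. Suppose that after $E$ words $f$ has been multiplied by $e^{-R}>0$. At most $R\varrho/H$ of these words are of type (i).

The inequality $F(1/(2\varrho))\le1$ gives $e^{-R}\le2\prod(1-1/(2\varrho r))^2$. Hence at most $(R+1)\varrho/H$ words are of type (ii).

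Keeping only the atom at $1$ in the numerator of $F$, we get
$$F(1+\zeta)\ge\omega\prod[1+\zeta/(1-r)]^{-2}.$$
Each root of step $k$ satisfies $1+\zeta/(1-r)\le f(x_k)/f(x_{k+1})$. When $1-r\ge\zeta\varrho$, this holds because every step multiplies $f$ by at most $1-1/\varrho$. Otherwise it follows from (1.1). Thus at most $[\log(1/\omega)+4R]/\log2$ words are of type (iii).

Altogether $E\le C[(R+1)\varrho/H+\log(1/\omega)]$. Multiplying by $T\log^2T$ gives the result, since $\tau\log^2T\le\varrho^{-\gamma}$ for some $\gamma>0$. ■

We prove Theorem 2 by contradiction. **From now on we fix a measure for which it fails.** All states below are reached from this measure by $O(T\log T)$ steps, including those used only for comparison.

By (1.1), every step then has $q\ge\varrho^{-6}$, and so multiplies masses by at most $\varrho^6$. For a word leading from one state $\nu$ to another, $F(0)$ and $F(1+\zeta)$ lie in $[1/2,1]$, and $\Pi(1)/\Pi(1+\zeta)\ge1/2$. It follows that
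$$\varrho^{-C}\le\Pi(z)^2\Big/\int\Pi^2\,\mathrm d\nu\le\varrho^C\qquad\text{for } z=0,1. \tag{1.4}$$

The letter $C$ denotes absolute constants that do not depend on $C_1$. We write $U\lesssim V$ for $U\le\tau^{-C}V$, and $U\approx V$ when $U\lesssim V\lesssim U$. Any fixed power of $K$ absorbs such factors when $C_1$ is large. A quantity is *negligible* if it is at most $e^{-1/\tau}$, which is smaller than every fixed power of $1/\varrho$.

The plan is to obtain (ii) by placing roots at prescribed positions. We first concentrate the measure in two small clusters near $0$ and $1$. The roots of 1-steps are then determined by the ratio of the masses of the clusters, and the smaller root of a 2-step is the mean of the left cluster. We shall show that one of these two quantities can always be controlled.

## 1.3 Runs of steepest descent

A *run* is a sequence of 1-steps, with states $\nu_k$, means $a_k$ and variances $t_k$. Its *duration* is $\Theta=\sum_{k\text{ even}}1/t_k$. Put
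$$Y=Y(\lambda)=\lambda(1-\lambda),\qquad\phi(y)=\max(|1-y|,1/2).$$
Let $Q_k$ be the quadratic orthogonal polynomial of $\nu_k$. By (1.2),
$$R_k:=(\lambda-a_k)(\lambda-a_{k+1})=t_k-Y+Q_k(0)(1-\lambda)+Q_k(1)\lambda. \tag{1.5}$$
Define $\kappa_k=[Q_k(0)+Q_k(1)+t_{k+1}-t_k]/t_k\ge0$.

**Lemma 1.** *For any run, $\sum_k\log(1+\kappa_k)\le C\log T$, and the mass at $\lambda$ is multiplied by at most*
$$\varrho^C\prod_{k\text{ even}}\phi(Y/t_k)^2. \tag{1.6}$$
*The product is at most $e^{2\Theta Y}$. It is at most $e^{-\Theta Y}$ if $Y\le t_0$, and at most $e^{-\theta\Theta Y}$ if $Y\le(2-\theta)t_0$ with $0<\theta\le1/2$. If the mass of $\{Y>y\}$ stays negligible along the run, then*
$$t_k\le C(t_0+y^2/t_0)\log T. \tag{1.7}$$

*Proof.* Two steps multiply masses by $R_k^2/(t_kt_{k+1})$. Apply (1.4) to the products over even $k$ and over odd $k$, and use $\prod t_{k+1}/t_k\le\varrho^6$. This gives the first assertion. The bound (1.6) follows from $|R_k|/t_k\le(1+2\kappa_k)\phi(Y/t_k)$, and the three estimates of the product are elementary.

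For (1.7), put $U=C'(t_0+y^2/t_0)\log T$ with $C'$ large. Since $-Y$ is monic, we have $t_{k+1}-t_k\le\int Y^2\mathrm d\nu_k/t_k\le U/4$. Suppose that the variance first exceeds $U$ at step $k_0$. While it remains below $2U$, (1.6) gives
$$\int Y^2\,\mathrm d\nu_{k_0+i}\le\min(y,\,CU\log T/i)^2+\varrho^{-20}.$$
The later increments thus sum to at most $Cy\log T+\varrho^{-10}\le U/4$, so the variance never reaches $2U$. ■

We call $\nu$ *$L$-clean* if $\int e^{LY}\mathrm d\nu\le e^{1/\tau}$. For $y\ge\tau^{-2}/L$, a word is *$(L,y)$-cheap* if it consists of $O(\tau Ly)$ single steps and runs, the runs having total duration $O(\tau L)$. By Lemma 1, such a word multiplies masses on $\{Y>y\}$ by at most $e^{\sqrt\tau LY}$. If it starts from an $L$-clean state, then all along it
$$\int_{Y>y}e^{LY/2}\,\mathrm d\nu\le e^{-2/\tau}. \tag{1.8}$$

The next lemma is a crude substitute for Chebyshev step-lengths that tolerates errors by a constant factor. Put $\beta=1+1/512$ and $J=\lfloor\log_2K\rfloor$.

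**Lemma 2.** *Let $y_j=2^{-j}y_0$ and $hy_J\ge1$. Form a list by taking $\lceil h\beta^jy_j\rceil$ numbers $r\in[y_j/4,2y_j]$ for $j=0,\dots,J$, in this order. Every initial segment of the list satisfies $\prod\phi(y/r)\le e^{128hy}$ for all $y\ge0$.*

*Proof.* Let $j_0$ be the first index with $y_{j_0}<4y$. If the segment ends before level $j_0$, all factors are at most one. Otherwise the levels $j<j_0$ contribute at most
$$-\tfrac14hy\sum_{j<j_0}\beta^j=-128hy(\beta^{j_0}-1)$$
to the logarithm of the product. The other levels contribute at most
$$\sum_{j\ge j_0}2h\beta^jy_j\log(4y/y_j)\le8hy\beta^{j_0}\sum_{i\ge0}(1+i)(3/4)^i=128hy\beta^{j_0}.\qquad■$$

When $h\approx T$ and $C_1$ is large, the complete list satisfies
$$\sum1/r\ge h\beta^J/2\ge H/\tau. \tag{1.9}$$

## 1.4 Stability of the steepest-descent cycle

In a long run, the points with $Y$ close to $2t$ are hardly damped, so steepest descent alone need not produce a clean state. We show that a suitable number of preliminary 2-steps removes this difficulty.

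### 1.4.1 A condition preserved backwards

For a finitely supported probability measure $\nu$ with mean $a$, write
$$G_\nu(z)=\int\frac{\nu(\mathrm d\lambda)}{z-\lambda},\qquad\frac1{G_\nu(z)}=z-a-\int\frac{\sigma(\mathrm d\lambda)}{z-\lambda}.$$
Here $\sigma=t\hat\nu$, where $\hat\nu$ is the spectral measure of the Jacobi matrix of $\nu$ with its first row and column deleted. For non-real $z$ put $I(\sigma)=\int|z-\lambda|^{-1}\mathrm d\sigma$. We say that $z$ is *free* for $\nu$ if $I(\sigma)\le|z-a|$.

The measure $\hat\nu$ has mean $a_2$. Let $\hat\sigma$ be associated with $\hat\nu$ as $\sigma$ is with $\nu$; its mass is $q/t$. Now $\mathcal T_1\nu$ is the spectral measure of the second basis vector of the Jacobi matrix. Taking a Schur complement shows that the measure associated with $\mathcal T_1\nu$ is $t\delta_{a_1}+\hat\sigma$. Thus $z$ is free for $\mathcal T_1\nu$ exactly when
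$$t/|z-a_1|+I(\hat\sigma)\le|z-a_2|. \tag{1.10}$$

**Lemma 3.** *Suppose that $z$ is free for $\mathcal T_1\nu$ and that $|z-\lambda|\le2$ on $[0,1]$. Then $z$ is free for $\nu$. Moreover, with $X=(z-a_1)(z-a_2)/t$, the 2-step from $\nu$ satisfies*
$$|Q(z)|\ge t(|X|-1)\ge\frac q4,\qquad\frac{|Q(z)|^2}{q}\ge\frac{|X-1|}{|X|-1}\,\frac{|G_{\mathcal T_2\nu}(z)|}{|G_\nu(z)|}. \tag{1.11}$$

*Proof.* We first show that every $\nu$ satisfies
$$I(\nu)\,[\,|z-a|-I(\sigma)]\le1. \tag{1.12}$$
The atoms $y$ of $\sigma$ are zeros of $G_\nu$, and $\lambda-a=\int(\lambda-y)^{-1}\sigma(\mathrm dy)$ on the support of $\nu$. With $\psi(\lambda)=1/|z-\lambda|$, this gives
$$(z-a)I(\nu)=\int(z-\lambda)\psi\,\mathrm d\nu+\iint\frac{\psi(\lambda)-\psi(y)}{\lambda-y}\,\sigma(\mathrm dy)\,\nu(\mathrm d\lambda).$$
The divided difference has modulus at most $\psi(\lambda)\psi(y)$, which proves (1.12). Applying (1.12) to $\hat\nu$ and using (1.10), we get $I(\sigma)=tI(\hat\nu)\le|z-a_1|$.

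By (1.10), $|z-a_1|\ge t/2$ and $t(|X|-1)\ge|z-a_1|I(\hat\sigma)\ge q/4$. Also $Q(z)=t(X-1)$. Put $S=\int(z-\lambda)^{-1}\mathrm d\hat\sigma$. Orthogonality gives $qG_{\mathcal T_2\nu}/Q^2=G_\nu-(z-a_2)/Q$, and hence
$$\frac{q\,G_{\mathcal T_2\nu}}{Q^2\,G_\nu}=\frac{S}{(X-1)(z-a_2-S)}.$$
Since $|S|\le|z-a_2|(1-1/|X|)$ by (1.10), the last inequality follows. ■

**Lemma 4.** *Let $\theta\le\tau$ with $\theta\approx1$, and let $y(\nu)$ be the variance after a run of $n=\lceil\theta^{-4}\rceil$ steps from $\nu$. If $2y(\nu)\le(1+\theta^2/10)Y(\lambda)$, then $z=\lambda+\mathrm i\theta Y(\lambda)$ is free for $\mathcal T_1\nu$.*

*Proof.* Write $Y=Y(\lambda)$. For each variance $t$ of the run,
$$|t-Y(z)|^2-t^2\ge Y(Y-2t)+\theta^2Y^2(1-2Y-2t)\ge\theta^2Y^2/8,$$
so $|t-Y(z)|\ge t+\theta^2Y/24$.

By Lemma 1, there is $k\le n-2$ with $\kappa_k,\kappa_{k+1}\le C\theta^4\log T$. By (1.5), $a_k+a_{k+1}$ is close to $1$ and $a_ka_{k+1}\le0.14$, so these means differ by at least $1/2$. Since $|R_k(z)|\le CY$, some $j\in\{k,k+1\}$ has $|z-a_j|\le CY$.

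For $\nu_j$ we have $I(\hat\sigma)\le\kappa_jt_j/(\theta Y)\le\kappa_j/\theta$. Thus
$$|R_j(z)|-t_j\ge\theta^2Y/24-C\kappa_jY\ge|z-a_j|\,I(\hat\sigma).$$
This is (1.10), so $z$ is free for $\nu_{j+1}$. Lemma 3 carries the property back to $\nu_1$. ■

### 1.4.2 Construction of clean states

**Lemma 5.** *Consider $k\ge T^\eta$ consecutive 2-steps, in one of the following situations.*

*(a) We have $q\gtrsim1$ at each step. In this case put $B=1$.*

*(b) Each state has $t\approx b$, $a_1\lesssim b$ and $1-a_2\lesssim b$, and the mass of $\{Y>b\}$ stays negligible along any run of $k$ steps from it. In this case put $B=b$.*

*Then a run of at most $k$ steps from one of these states leads to a measure with variance $\approx B$ and with $\int_{Y\le B}e^{L'Y}\mathrm d\nu\le\varrho^C$, where $k/B\lesssim L'\le k/B$.*

*Proof.* All runs of at most $k$ steps from these states have variances $\approx B$. This follows from $t\ge q$ in case (a) and from (1.7) in case (b).

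Let $\theta$ be a sufficiently high fixed power of $\tau$, and cut the steps into $\lceil\theta^{-4}\rceil$ nearly equal blocks. The maximum of $y(\cdot)$ over a block cannot grow by a factor $1+\theta^3$ from every block to the next. Choose a block where it does not, and let $\nu^*$ attain the maximum $y^*$ of that block. Consider the $k'\ge k\theta^4/2$ steps from $\nu^*$ to the end of the next block, and the set
$$Z=\{\lambda:(2-\theta^3)y^*\le Y(\lambda)\le B\}.$$
We claim that these steps multiply the mass at each $\lambda\in Z$ by at least $e^{\theta k'}$.

By Lemma 4, (1.11) holds at all these steps with $z=\lambda+\mathrm i\theta Y$. The ratios of the functions $G$ telescope to a factor of at least $\varrho^{-C}$. The factor $|X-1|/(|X|-1)$ is always at least one, and it is at least $1+1/|X|$ when $\operatorname{Re}X<0$. We shall check two facts, with implied constants independent of $\theta$:

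- all roots are at distance $\gtrsim B$ from $z$;
- a fraction $\gtrsim1$ of the steps have $\operatorname{Re}X<0$ and $|X|\lesssim1$.

By the first fact, replacing $|Q(z)|$ by $|Q(\lambda)|$ causes a relative loss $\lesssim\theta^2$ per step. The second then gives the claim for $\theta$ small enough.

*Case (a).* Let $q_0\gtrsim1$ be the least value of $q$, so that $Y(\lambda)\ge q_0$. The first fact follows from $|Q(z)|\ge q_0/4$. Also $1+q_0\le|X|\le4/q_0$ and $|\operatorname{Im}X|\le\theta/q_0$. If $Q(\lambda)<0$, then $\operatorname{Re}X<1$, and therefore $\operatorname{Re}X<0$.

Every other step has both roots on the same side of $\lambda$. If they are on the right, then $|Q(z)|\le(1-q_0/2)|Q(0)|$. If they are on the left, the same holds with $Q(1)$. By (1.4) and (1.11), at most $C\log T/q_0$ consecutive steps have all their roots on one given side.

If the side changes between two consecutive steps, then $QQ'<0$ on $\{Q<0\}$. This set has mass at least $\frac12\int|Q|\,\mathrm d\nu\ge q/2$, so (1.3) gives $q'\ge q(1+q_0/2)$. There are thus at most $C\log T/q_0$ such changes. Consequently the number of steps with $Q(\lambda)<0$ is $\gtrsim k'$.

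*Case (b).* Each mean $a_i$ satisfies $Y(a_i)<(2-\theta^3)y^*$. Otherwise Lemma 4 at the point $a_i$ would give $t\le2\theta Y(a_i)$, contrary to $t\approx b$. Hence $a_1<\lambda<a_2$ and $\operatorname{Re}X<0$ at every step. It follows that $|Q(z)|\ge t$, which gives the first fact. Finally $|X|\lesssim1$, because one of the means is at distance $\lesssim b$ from $z$.

The claim implies $\nu^*(Z)\le e^{-k\theta^5/2}$. Now stop the 2-steps at $\nu^*$ and make a run of $\lfloor k\theta^6\rfloor$ steps. The mass of $Z$ stays below $e^{-k\theta^5/4}$. After the first $\lceil\theta^{-4}\rceil$ steps the variance is $y^*$. By Lemma 1, the remaining steps multiply masses on $\{Y\le(2-\theta^3)y^*\}$ by at most $\varrho^Ce^{-\theta^3\Theta Y}$, with $\Theta\approx k/B$. We take $L'=\min(\theta^3\Theta,\,k\theta^5/(4B))$. ■

**Corollary 2.** *An $L_0$-clean state with $T\lesssim L_0\le T$ and variance $\approx1$ can be reached in $O(T)$ steps.*

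*Proof.* Make $\lfloor T\rfloor$ 2-steps, and let $q$ be the last value. By (1.4) and monotonicity, the geometric mean of the numbers $Q(0)$ is at most $2\sqrt q$. That of the smaller roots is then at most $2q^{1/4}$. As $\sum1/r<H$, we get $q\gtrsim1$. Apply Lemma 5(a) to the next $\lfloor T\rfloor$ 2-steps. ■

## 1.5 Measures concentrated near the ends of the spectrum

### 1.5.1 Updating rules for two clusters

Suppose that the mass of $\{Y>c\}$ is negligible, where $c\le b$. The rest of $\nu$ consists of two clusters, in $[0,2c]$ and $[1-2c,1]$. Let $\xi$ and $\chi$ be their normalized measures. We use the following notation:

- $u$ is the mass of the right cluster divided by that of the left, and $p=\min(u,1/u)$;
- $\mu$ and $v$ are the mean and variance of $\xi$, and $v^*\ge v$ is the variance of $\mathcal T_1\xi$;
- $w$ is the variance of $\chi$.

The state is *safe* if $c\le N^2/T$ and $p\ge T^{-1+\eta}$. It is *critical* if $T^{-1.1}\le u\le T^{-0.9}$. We write $U\simeq V$ for $U=V(1+O(\varepsilon_T))$, with $\varepsilon_T=T^{-\eta/3}$. When working with critical states we take $\varepsilon_T=T^{-1/2}$ instead. Negligible additive terms are omitted, and primes refer to the next state.

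**Lemma 6.** *Assume that the mass of $\{Y>c\}$ stays negligible.*

*(a) In safe states, in critical states and in the states considered in (c), we have $\xi([0,T^{-10}])\ge1/(CH\mu)$, $\mu\ge1/(CH)$ and $v\ge1/(CH^2)$.*

*(b) A 2-step from a safe or critical state has smaller root $\simeq\mu$, and*
$$v'\simeq v^*,\qquad u'\simeq uw/v+v/u. \tag{1.13}$$
*If both states are safe, then $w'\ge(1-O(\varepsilon_T))w$.*

*(c) If $c\le N^2/T$ and $1/\varrho\le u\le T^{-1-\eta}$, a 1-step has root $\simeq\mu$ and gives $v'\simeq v^*$ and $u'\simeq u/v$. It multiplies $\chi$ by a density $\simeq1$.*

*(d) Along a run from a safe state, $p$ and $t$ remain $\simeq$ their initial values, and $t\simeq p/(1+p)^2$. Each step gives $u'\simeq1/u$ and multiplies $\xi$ and $\chi$ by densities $\simeq1$. One of any two consecutive roots is at most $3t$. The whole run multiplies $\chi$ by a density whose logarithm is $C\Theta$-Lipschitz.*

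*Proof.* (a) For any linear function $\psi$, the relative decrease of $f$ in a 2-step is at least
$$\Big(\int\psi\,\mathrm d\nu\Big)^2\Big/\Big(\int\lambda\psi^2\,\mathrm d\nu\int\lambda^{-1}\mathrm d\nu\Big).$$
This decrease is at most $H/\varrho$. Take $\psi=1-\lambda$ and use $\int\lambda^{-1}\mathrm d\nu\le\varrho\,\nu([0,T^{-10}])+T^{10}$. We get $\xi([0,T^{-10}])\ge1/[CH(\mu+uc^2)]$. Since $uc^2=o(1/H)$, the three bounds follow.

(b) We use two observations. First, a density $\simeq1$ changes $\mu$, $v$, $w$ and, by (1.2), $v^*$ by factors $\simeq1$. Second, suppose that $\xi$ is weighted by $(\lambda-r)^2$, where $|r-\mu|=\delta=O(\varepsilon_Tv/c)$. Then the new variance is $\simeq v^*$. Indeed,
$$\sqrt{(v+\delta^2)v'}=\min_{y\in[0,2c]}\|(\lambda-r)(\lambda-y)\|_{L^2(\xi)}$$
differs from $\sqrt{vv^*}\ge v$ by at most $2c\delta$.

Let $r_L<r_R$ be the roots. They are the extreme values of $\int\lambda\psi^2\mathrm d\nu/\int\psi^2\mathrm d\nu$ over linear $\psi$. Taking $\psi=1-\lambda$ and $\psi=\lambda$ gives $r_L\le3c$ and $1-r_R\le C(c+c^2/u)$.

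Absorb the densities $(\lambda-r_R)^2\simeq1$ into $\xi$ and $(\lambda-r_L)^2\simeq1$ into $\chi$. Let $\delta_L,\delta_R$ be the distances of the roots from the corresponding cluster means, counted towards the interior. Orthogonality of $Q$ to $\lambda-r_R$ and to $\lambda-r_L$ gives
$$\delta_L\simeq u(w+\delta_R^2),\qquad\delta_R\simeq(v+\delta_L^2)/u.$$
Hence $\delta_L\le C(uc^2+c^4/u)=O(\varepsilon_Tv/c)$ by (a), and $\delta_R\simeq v/u$. Since $u'\simeq u(w+\delta_R^2)/v$, we obtain (1.13). If both states are safe, then $uw/v\ge T^{-1+\eta}/2$. Thus $\delta_R=O(\varepsilon_Tw/c)$, and the second observation applies to $\chi$.

(c) The root is $\mu+O(u)$, and $u=O(\varepsilon_Tv/c)$. The assertions follow from the same two observations.

(d) The mean is $u/(1+u)+O(c)$, which is at distance at least $p/3$ from both clusters. This gives the assertions on single steps, on the roots and on the Lipschitz constant. Since $\sum1/r<H$, we have $\Theta\le CH$. The total relative increase of $t$ is therefore at most $C\Theta c^2/p\le\varepsilon_T^2$. As $t=p(1+p)^{-2}[1+O(c+c^2/p)]$, the value of $\log p$ changes by $O(\varepsilon_T)$. ■

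Call the steps in (b) and (c) *cluster steps*. Consider $n\ge1/\tau$ of them, with $n\varepsilon_T=o(1)$, each preceded by at most one 1-step from a safe state. Up to a total factor $1+o(1)$, $v$ does not decrease along them.

A cluster step with smaller root $r$ multiplies $\int\Pi^2\mathrm d\xi/\Pi(0)^2$ by a factor $\simeq v/r^2$, and the other steps multiply it by factors $\simeq1$. By (1.4), the product of these factors is at least $\varrho^{-C}$. The geometric mean of the $n$ roots is thus at most $2\sqrt v$, where $v$ is the final variance. Since $\sum1/r<H$, we conclude that
$$v\ge(n/2H)^2. \tag{1.14}$$

### 1.5.2 Two moves

In a safe state we have $T^{-2}/N\le v\le v^*\le N^4T^{-2}$ and $w\le N^4T^{-2}$. Define
$$\ell=\log_T(1/p),\qquad\Delta=\log_T(v/w)\ge-\eta/20 .$$
By inserting a 1-step if necessary, we can choose between $u\simeq p$ and $u\simeq1/p$. We use the following two moves, always with $p\ge b/(CK)$. Their effects are read from Lemma 6.

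**Move A** (for $\Delta\le1-3\eta$). Take $u\simeq1/p$ if $\Delta\ge0$ and $u\simeq p$ otherwise, and make a 2-step. Then
$$\ell'=\big|\ell-|\Delta|\big|+O(\varepsilon_T),\qquad w'\ge(1-O(\varepsilon_T))w. \tag{1.15}$$

**Move B** (for $\Delta+\ell\ge1+4\eta$). Take $u\simeq p$, and make a 2-step followed by a 1-step. The final mass ratio is $\simeq\Omega$, where
$$\Omega=\frac{pw/v+v/p}{v^*},\qquad N^{-5}\le\frac v{pv^*}\le\Omega\le\frac1p+T^{1-3\eta}. \tag{1.16}$$

Neither move is available when $\ell$ is near $0$ and $\Delta$ is near $1$. A 2-step then leads to a critical state, and the next lemma shows how to leave it.

**Lemma 7.** *Suppose that an $(L,b)$-cheap word leads from an $L$-clean state, with $T\lesssim L\le T$, to a state with $T^{-1-6\eta}\le u\le T^{-1+5\eta}$. Then the word has an $(L,b)$-cheap extension leading to an $L'$-clean state, with $T\lesssim L'\le L$, whose variance lies in $[b/K,T^{-0.8}]$.*

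*Proof.* Take $c=b$ and $k=\lfloor\tau Lb\rfloor$. Make 2-steps as long as $u<b/\tau$, but at most $2k$ of them. By (1.13) and Lemma 6(a), each of these steps gives $T^{-1-3\eta}\le u'\le T^{-1+11\eta}$, so the states remain critical.

If $u\ge b/\tau$ is reached, make a run of $\lfloor\tau Lu\rfloor$ steps. By (1.7), its variances lie in $[u/2,Cu\log T]$, so its duration lies between $\tau^2L$ and $2\tau L$. Lemma 1 on $\{Y\le b\}$ and (1.8) elsewhere show that the final state is $\tau^2L$-clean.

Otherwise (1.14) gives $v\gtrsim b^2$ after $k/2$ steps. By (1.13), $u\approx b$ during the last $k$ steps. These states have $t\approx b$ and $a_1\lesssim b$, and also $1-a_2\le2b+C(a_1+2b)^2/u\lesssim b$. Lemma 5(b) and (1.8) give the result. ■

## 1.6 Construction of the switching sequence

### 1.6.1 Control of the mass ratio

Let $\mathcal U\subset[Kb,1/100]$ be a set of *targets* that meets every subinterval of the form $[y,K^4y]$. A safe state is a *hit* if its variance lies in $[y/2,y]$ for some $y\in\mathcal U$.

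**Lemma 8.** *From any $L$-clean state with $T\lesssim L\le T$ and variance at least $b/K$, a hit can be reached in at most $T$ steps. The word multiplies masses on $\{Y>b\}$ by at most $e^{2\sqrt\tau LY}$, and it leaves a mass of at most $e^{-2/\tau}$ outside the clusters.*

*Proof.* Put $c=N/(\tau^3L)$. Apart from one possible use of Lemma 7, all words below are $(L,c)$-cheap. This gives the assertions on masses and on the length. The words contain $O(N)$ moves and runs, so the relative errors in Lemma 6 add up to $o(1)$. We suppose that none of them leads to a hit, and derive a contradiction.

*Step 1: preparation.* Make $3N$ moves according to the following rule. As soon as $\Delta\le1-4\eta$, use Move A from then on. Before that, use Move B if $\Delta+\ell\ge1+5\eta$. Otherwise declare the preparation blocked.

By (1.15), we have $\Delta\le1-3.9\eta$ throughout the Moves A. By (1.15) and (1.16), $p\ge b/(CK)$ throughout the preparation. The Moves B increase $p$ by a total factor of at most $2N^5$, since $v$ is essentially non-decreasing.

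Blocking requires $\ell<9\eta$, so it cannot occur if initially $\ell\ge1/2$. If it does occur, then $1-4\eta<\Delta+\ell<1+5\eta$. A 2-step with $u\simeq p$ then puts us in the situation of Lemma 7. That lemma gives a clean state with $\ell\ge1/2$, from which we start again, with $L'$ in place of $L$. We may therefore assume that the preparation is completed.

By (1.14), $v\gtrsim c^2$ after $N$ moves. Since $\mu\ge v/(2c)$, all later values of $\mu$ and all later roots in the preparation are at least some $c_1\approx c$. Each move also has a root of at most $3c$. Put $L_1=N/(3c)\approx T$, and let $\nu_*$ be the state after $N$ moves. By (1.4), from move $2N$ onwards,
$$\nu\le\varrho^Ce^{-2L_1\lambda}\,\nu_*\quad\text{on }[0,c_1]. \tag{1.17}$$

Let $\lambda_0=2/(\tau L_1)$, so that $\lambda_0\approx1/T$ and $c/\lambda_0\approx N$. Call a safe state *split* if $v\ge c^2/K^2$ and (1.17) holds with $L_1$ in place of $2L_1$. Its left cluster then consists of a *lower part* in $[0,\lambda_0]$ and an *upper part* in $[c_1,2c]$, with negligible mass in between. The upper part has $\xi$-mass at least $1/(5K^2)$. The states from move $2N$ onwards are split.

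*Step 2: two ways of obtaining a hit.* A *long run* is a run of duration about $\Theta_0=C\log T/c_1$. By Lemma 1, we can choose $C$ so that it reduces the mass of the upper part to at most $\varrho^{-10}$.

Stop a long run at an arbitrary step and make a move. By Lemma 6(d), the final variance changes by a factor $\simeq1$ when the stopping time increases by one. It is always at least $b/K^2$. If it varies by a factor $K^8$ over the run, then some stopping time gives a hit. This has two consequences.

(α) *If $\Delta\le1-3.2\eta$, then along a long run $v/w$ stays within a factor $K^{40}$ of its initial value.*

Otherwise consider Move A at all times until this factor is first reached. By (1.15), the final value of $p$ varies by a factor of at least $K^{10}/2$, which gives a hit.

(β) *There is no split state with $\Delta+\ell\ge1+5\eta$ for which, along a long run, $w$ or $v/w$ stays within a factor $K^{40}$ of its initial value.* (For $w$, a negligible additive error is allowed.)

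Suppose that there is such a state. Move B is then available at every time of the run. Consider the first time at which the $\xi$-mass of the upper part is at most $\lambda_0^2/c^2$. At this time $\mu\le2\lambda_0$ and $v\approx T^{-2}$. Both parts have mass $\gtrsim1$ under $\mathcal T_1\xi$; for the lower part this follows from Lemma 6(a). Hence $v^*\gtrsim c^2$.

At the end of the run, $v\approx v^*\approx T^{-2}$. The numerators of $\Omega$ at these two times differ by a factor $\lesssim K^{80}$, whereas the denominators differ by a factor $\gtrsim N^2$. So $\Omega$ varies by a factor of at least $N$, and $\min(\Omega,1/\Omega)$ by a factor of at least $\sqrt N/2$. This again gives a hit.

*Step 3: the preparation does not consist of Moves B only.* Suppose that it does. In one of these moves, let $D$ be the displacement of the mean of $\chi$ caused by the weight $(\lambda-r_R)^2$. The Cauchy–Schwarz inequality gives
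$$(w+\delta_R^2)\,w'\ge(w-\delta_RD)^2 .$$
Here $w/\delta_R\simeq pw/v\le T^{-1-5\eta}$ and $\delta_R^2/w\ge T^{-1+5\eta}/(2N)$. If $|D|\ge1/(HN^2)$, it follows that $w'\ge T^{-3+5\eta}N^{-6}$. Then $\Delta'<1-4\eta$, and the next move would be a Move A. The densities $\simeq1$ displace the mean by less than the standard deviation of $\chi$. So in every move except possibly the last, the mean travels by at most $2/(HN^2)$.

Now take the state after $2N$ moves, and the points at distance at least $1/H$ from the mean of its right cluster. Since $w+\delta_R^2\le T^{-2-\eta}$, each of the next $N-1$ moves at least doubles their $\chi$-mass. This mass was therefore at most $2^{1-N}$.

Make a long run from that state. By Lemma 6(d), the logarithm of the density applied to $\chi$ oscillates by at most $1$ within distance $1/H$ of the mean. On the whole cluster it oscillates by at most $C\Theta_0c\lesssim1$. Thus $w$ changes by a bounded factor, up to a negligible term. This contradicts (β).

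*Step 4: placing the roots of the 2-steps.* The preparation therefore ends in a split state with $\Delta\le1-3.9\eta$ and $\mu\ge c_1$. Put $h=\tau L_1$ and $y_j=2^{-j}c_1/100$, so that $y_J\gg\lambda_0$. For $j=0,\dots,J$, repeat the following operation $\lceil h\beta^jy_j\rceil$ times:

> make 1-steps until $\mu\le y_j$, then make Move A.

We check by induction that the operations can be carried out, and that each starts with $\mu\ge c_1/2$. Since $\mu$ changes by factors $\simeq1$ during a run, the smaller root of the move lies in $[y_j/2,2y_j]$. All other roots exceed $c_1$. By Lemma 2 and (1.4), the bound (1.17) persists with $L_1$ in place of $2L_1$. In particular, each run ends within duration $\Theta_0$.

At the time of the move, the upper part has $\xi$-mass at least $y_j/(5c)$. Hence $v\gtrsim c^2/K$, and the state is split. The move gives the upper part a weight of at least $c_1y_j/8$ and the lower part a weight of at most $4y_j^2$. Therefore $\mu\ge c_1/2$ afterwards. There are at most $N$ operations, and their runs have total duration $O(h\log T)$, so the word is cheap.

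It remains to see that Move A stays available. Let $\Delta_i$ and $\ell_i$ be the values at the $i$-th move. A run multiplies $v/w$ by at most $K^{40}$, by (α), and a move multiplies it by at most $2K^2$. So $\Delta$ increases by less than $\eta/100$ per operation.

Suppose that $\Delta_i>1-3.5\eta$ for a first index $i$. Then $i\ge2$ and $\Delta_{i-1}>0.99$, and (1.15) gives $\ell_{i-1}+\ell_i>0.98$. At one of these two moves, $\Delta+\ell>1.4$. At that state (α) and (β) contradict each other. Thus $\Delta_i\le1-3.5\eta$ for all $i$.

All the operations can therefore be completed. By (1.9) their roots satisfy $\sum1/r\ge H$, contrary to our standing assumption. ■

### 1.6.2 Placing the roots of the 1-steps

*Proof of Theorem 2.* Start from the $L_0$-clean state of Corollary 2, and put $h=\tau L_0$. Lemma 8 does not say which target is hit, so we build several lists of the form in Lemma 2 at the same time. For each $i\ge0$ with $K^{-2i}/100\ge K^2b$, list $i$ has the levels
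$$y_{i,j}=2^{-j}K^{-2i}/100,\qquad j=0,\dots,J.$$
Let $\mathcal U$ consist of the first unfinished level of each list. This set meets every subinterval $[y,K^4y]$ of $[Kb,1/100]$.

A *stage* has two parts. First use Lemma 8 to hit a target $y_{i,j}\in\mathcal U$. Then make a run of $2\lceil h\beta^jy_{i,j}\rceil$ steps, and declare that level finished. By Lemma 6(d), the variances of this run stay in $[y_{i,j}/4,2y_{i,j}]$, as long as the mass outside the clusters is negligible.

We check this last condition by induction on the steps. On $\{c<Y\le b\}$ it follows from Lemma 1, since $t\ge b$. On $\{Y>b\}$, apply (1.6) and Lemma 2 to the runs of each list, and Lemma 8 to the other words. There are $O(\log T)$ levels in all. Since the initial clean state, masses on this set have thus been multiplied by at most
$$\exp\!\big[C(\sqrt\tau L_0+h)\,Y\log T+C\log^2T\big]\le e^{L_0Y/4}.$$
So $\int_{Y>b}e^{L_0Y/2}\mathrm d\nu$ stays negligible.

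The run of each stage has duration at least $h/2$. By Lemma 1 on $\{Y\le b\}$, it ends in an $(h/2)$-clean state, whose variance is at least $b$. The next stage can therefore begin, always with the same value $L=h/2$.

After $O(\log T)$ stages, hence $O(T\log T)$ steps, one list is complete. Each pair of steps in its runs has a root of at most $3t$. By (1.9), $\sum1/r\ge H$, which is alternative (ii). This contradicts the assumption that Theorem 2 fails. ■

### 1.6.3 Open questions

We have made no attempt to optimize $\gamma$, and the value given by the proof has no numerical significance. We do not know whether $\gamma$ can be taken close to $1/2$ for all problems, or whether the term in $\log(1/\omega)$ can be removed.

The switching times in Lemmas 5 and 8 are chosen by comparing different continuations of the trajectory. It remains open whether a rule that uses only the few moments computed by the iterations can achieve a polynomial gain on all problems. Theorem 1 makes no assertion about the periodic Algorithm B of Pronzato *et al.* (2009), or about the effect of rounding errors.

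## References

Akaike, H. (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math. Tokyo*, **11**, 1–16.

Altschuler, J. and Parrilo, P. (2025). Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *Journal of the ACM*, **72**(2).

Baker, A., Jessup, E., and Kolev, T. (2009). A simple strategy for varying the restart parameter in GMRES($m$). *Journal of Computational and Applied Mathematics*, **230**, 751–761.

Colbrook, M., Stepaniants, G., and Townsend, A. (2026). A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659.

Forsythe, G. (1968). On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numerische Mathematik*, **11**, 57–76.

Gonzaga, C. and Schneider, R. (2016). On the steepest descent algorithm for quadratic functions. *Computational Optimization and Applications*, **63**, 523–542.

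Pronzato, L., Wynn, H., and Zhigljavsky, A. (2009). A dynamical-system analysis of the optimum $s$-gradient algorithm. In L. Pronzato and A. Zhigljavsky, editors, *Optimal Design and Related Areas in Optimization and Statistics*, pages 39–80. Springer, New York.

Pronzato, L. and Zhigljavsky, A. (2011). Gradient algorithms for quadratic optimization with fast convergence rates. *Computational Optimization and Applications*, **50**, 597–617.

Young, D. (1953). On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, **32**, 243–255.
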